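# OPTIMAL WIDTH-PROFILE BOUNDS FOR LEARNING HALF-SPACES ON DISTANCE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-width error bounds for half-spaces on a distance space use one width at a time: sample points below that width are counted as errors, and the others are treated alike. We prove a bound in which each sample point is charged according to its rank among the sample widths and to a combinatorial dimension evaluated at its own width. The space need not be finite or satisfy any metric axiom. Up to an absolute constant, the bound implies that of Anthony and Ratsaby with its logarithmic factors removed. Its excess over the training error can be smaller, by a power of the sample size, than that of even an optimal single-width bound at the best width. We also prove a matching lower bound for each prescribed sequence of dimensions, attained in finite metric spaces.

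keywords: Large width learning, distance spaces, half-spaces, margin distribution, partial concept classes, chaining

## 1. Introduction

In [4], Anthony and Ratsaby bounded the generalization error of a half-space on a finite distance space. Their bound is the fraction of the $m$ sample points with width at most $\gamma$, plus a term of order roughly $\sqrt{\mathsf d(\gamma)\ln m/m}$, where $\mathsf d(\gamma)$ is an estimate of a VC-dimension computed from the distances. Classifiers with more prototypes were treated in [5], and infinite spaces in [19]. Ashlagi, Livni, Moran and Waknine [7] determined which margins make combinations of distance functions learnable in every metric space.

The current paper asks what can be deduced from all the sample widths together. We attach to each sample point the dimension of the class at that point's width, and we call the sorted list of these dimensions the *profile*. The main result, Theorem 12, determines the worst-case deviation for a given profile up to an absolute constant. The upper bound uses nothing about half-spaces beyond these dimensions, so it holds for any countable class of measurable real-valued functions.

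Much is known about a single width. General margin bounds appear in [8, 15, 10], and Larsen and Schalburg [16] obtained the tight single-margin bound for Euclidean half-spaces. Following [1], Alon, Hanneke, Moran and Waknine [3] proved uniform convergence at the optimal rate and scale in terms of one fat-shattering dimension. Zou [21] removed the logarithms from agnostic learning of partial concept classes. Shawe-Taylor and Cristianini [20] use more of the margin distribution, but through a norm of the shortfalls from one target margin. Optimizing a single-width bound over the width does not give our result, and Example 14 shows that the loss can be a power of $m$.

The proof draws on several existing ideas. We treat points of small width as undefined, as in the theory of partial concepts [17, 2]. Section 3 iterates Pajor's lemma [18], and yields a multi-width relative of the $\varepsilon$-net theorem for partial classes in [9]. Section 4 approximates error sets by one-inclusion predictors [14], a device that goes back to [13]. There we condition on the bad event as in [12], and chain by mutual information as in [6].

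A known obstacle to chaining partial concepts is that successive approximations can be far apart; [3] and [21] overcome it for a fixed dimension. Here the dimension changes along the chain, and the covers of [3], whose entropy necessarily has a squared logarithm, would not give the sharp bound. We show instead that a large deviation itself forces the approximations to be close.

## 2. Setup

### 2.1. The classifiers

Let $\mathcal X$ be a measurable space with a function $d:\mathcal X\times\mathcal X\to\mathbb R$. Prototypes are taken from a fixed countable subset of $\mathcal X$ (all of $\mathcal X$, if it is countable), and $d(\cdot,p)$ is assumed measurable for each prototype $p$. An ordered pair $\Pi=(p^+,p^-)$ of distinct prototypes defines

$$f_\Pi(x):=d(x,p^-)-d(x,p^+).$$

The half-space $h_\Pi$ assigns the label $1$ where $f_\Pi>0$ and $-1$ elsewhere.

### 2.2. Width and error bounds

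Let $Z:=\mathcal X\times\{-1,1\}$. The *width* of $\Pi$ at $z=(x,y)$ is $g_\Pi(z):=yf_\Pi(x)$. The *error set* $E_\Pi:=\{g_\Pi\le0\}$ contains every labeled point that $h_\Pi$ misclassifies. A sample $\xi=(z_1,\dots,z_m)$ is drawn from $P^m$, where $P$ is an unknown distribution on $Z$.

Let $\mathcal W_\gamma$ be the class of sets $\{x:f_\Pi(x)>\gamma\}$. For a finite space of diameter one, Theorem 10 of [4] states that, with probability at least $1-\delta$, for all $\Pi$ and all $\gamma\in(0,1]$,

$$P(E_\Pi)\le\frac{|\{t:g_\Pi(z_t)\le\gamma\}|}{m}+\sqrt{\frac{32}{m}\left(\mathsf d(\gamma)\ln\frac{2em}{\mathsf d(\gamma)}+\ln\frac{8(C_{\mathcal X}+1)}{\gamma\delta}\right)}.\tag{2.1}$$

Here $\mathsf d(\gamma)$ is constructed as an upper bound on $VC(\mathcal W_\gamma)$, and $C_{\mathcal X}$ depends on the space.

### 2.3. The width profile

For $\gamma>0$, call a finite set $T\subseteq Z$ *$\gamma$-shattered* if, for every $U\subseteq T$, some $\Pi$ has $g_\Pi\le0$ on $U$ and $g_\Pi\ge\gamma$ on $T\setminus U$. Let $\mathsf D(\gamma)$ be the supremum of the sizes of such sets, or $1$ if that is larger. Put $\mathsf D(\gamma):=\infty$ for $\gamma\le0$. The function $\mathsf D$ is non-increasing.

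**Claim 1.** *If $0\le\gamma<w$, then $\mathsf D(w)\le\max\{1,2\,VC(\mathcal W_\gamma)\}$.*

*Proof.* At least half the points of a $w$-shattered set have the same label $y$. The underlying points of $\mathcal X$ are shattered by the sets $\{x:yf_\Pi(x)>\gamma\}$. These sets belong to $\mathcal W_\gamma$, because exchanging the prototypes negates $f_\Pi$. □

The *level* of $z$ is $\mathsf D(g_\Pi(z))$. The *profile* of $\Pi$ on $\xi$ is the list

$$D_1\ge D_2\ge\dots\ge D_m$$

of the levels of the sample points. Thus $D_t$ is the dimension at the $t$-th smallest width. We append a final entry $D_{m+1}:=0$. For $0\le k\le m$, define

$$A_k:=\sum_{i=1}^{\min\{k,m-k\}}\min\left\{1,\sqrt{\frac{D_{k+i}\ln(ek/i)}{i}}\right\},\qquad B_k:=\sum_{t=2k+1}^{m}\min\left\{1,\frac{D_t}{t}\right\}.\tag{2.2}$$

Empty sums are zero. In the final bound, the $k$ points of smallest width are counted as errors, the next $k$ are charged through $A_k$, and the rest through $B_k$. The letters $C$ and $c$ denote positive absolute constants whose values may change.

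## 3. Counting subsets of the error sets

### 3.1. Related sets

The event that our upper bound fails is an increasing union of the corresponding events for finite families of pairs, with $\mathsf D$ kept fixed. So in Sections 3 and 4 we let $\Pi$ range over a finite family. We also replace every level greater than $m$ by $\infty$, which does not alter (2.2).

For an integer $q\ge0$, let $N_{\Pi,q}$ be the set of points of level at most $q$. It is disjoint from $E_\Pi$. We use only the following property:

$$\text{if every }U\subseteq T\text{ has a }\Pi\text{ with }U\subseteq E_\Pi\text{ and }T\setminus U\subseteq N_{\Pi,q},\text{ then }|T|\le q.\tag{3.1}$$

Indeed, a nonempty finite $T$ of this kind is $w$-shattered, where $w$ is the least of the finitely many positive widths involved, and $\mathsf D(w)\le q$.

There are only finitely many sets $E_\Pi$ and $N_{\Pi,q}$. By identifying points that lie in exactly the same ones, we may assume that $Z$ is finite.

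### 3.2. Bound on the count

For a family $\mathcal H$ of pairs, let $\phi_s(\mathcal H)$ be the probability that $s$ independent points from $P$ all lie in $E_\Pi$ for some one $\Pi\in\mathcal H$. Define

$$\Phi(\mathcal H,\mu):=\sum_{s\ge0}\frac{\mu^s}{s!}\phi_s(\mathcal H)\le e^\mu.$$

A *Poisson sample of mean $\mu$* consists of a Poisson$(\mu)$ number of independent points from $P$.

**Lemma 2.** *Let $\zeta$ be a Poisson sample of mean $\mu$, and let $\mathcal H':=\{\Pi\in\mathcal H:\zeta\subseteq N_{\Pi,q}\}$. Then*

$$\mathbb E\,\Phi(\mathcal H',\mu)\le2^q\,\Phi(\mathcal H,\mu/2).$$

*Proof.* Take independent points $v_1,\dots,v_u$. Let $\mathcal U_u$ consist of the sets $U\subseteq\{1,\dots,u\}$ for which some $\Pi\in\mathcal H$ has $v_t\in E_\Pi$ for $t\in U$ and $v_t\in N_{\Pi,q}$ for $t\notin U$. By symmetry,

$$\mathbb E\,\Phi(\mathcal H',\mu)=e^{-\mu}\sum_{r,s\ge0}\frac{\mu^{r+s}}{r!\,s!}\mathbb P\big(\{1,\dots,s\}\in\mathcal U_{r+s}\big)=e^{-\mu}\sum_{u\ge0}\frac{\mu^u}{u!}\mathbb E|\mathcal U_u|.$$

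Pajor's lemma [18] says that a finite set system shatters at least as many sets as it has members. A set shattered by $\mathcal U_u$ has size at most $q$ by (3.1), and its points lie in one error set. Hence $\mathbb E|\mathcal U_u|\le\sum_{s\le q}\binom us\phi_s(\mathcal H)$. Summing over $u$ gives

$$\mathbb E\,\Phi(\mathcal H',\mu)\le\sum_{s\le q}\frac{\mu^s}{s!}\phi_s(\mathcal H)\le2^q\,\Phi(\mathcal H,\mu/2).\qquad\square$$

Fix $0<\tau\le1$ and $1\le n\le m$. For $\zeta\in Z^n$ and a finite sequence $v$ of points, let

$$\psi_\zeta(\Pi):=\sum_{t=1}^n\min\{\tau,D_t/t\},\qquad\omega_\zeta(v):=\max\{e^{-9\psi_\zeta(\Pi)}:v\subseteq E_\Pi\}.$$

Here the profile is taken on $\zeta$, and an empty maximum is zero.

**Proposition 3.** *For independent $\zeta\sim P^n$ and $v^{(s)}\sim P^s$,*

$$\sum_{s\ge0}\frac{(\tau n/4)^s}{s!}\,\mathbb E\,\omega_\zeta(v^{(s)})\le32.$$

*Proof.* Put $\rho_r:=\tau2^{-r-1}$, choose $R\ge1$ with $n\rho_{R+1}\le1$, and let $\rho:=\sum_{r=1}^R\rho_r\le1/2$. Independently, put each point of $\zeta$ into a group $\zeta_r$ with probability $\rho_r$, for $1\le r\le R$, and into no group with probability $1-\rho$.

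Given their total size $u$, the groups have the same law as independent Poisson samples of means $n\rho_r$ with that total size. The ratio of the binomial to the Poisson probability of $u$ is

$$e^{n\rho}(1-\rho)^n\prod_{j=0}^{u-1}\frac{1-j/n}{1-\rho}\le\frac1{1-\rho}\le2,$$

since the logarithms of the factors with $j\ge1$ sum to at most $n\int_0^\rho\ln\frac{1-v}{1-\rho}\,dv=-n\rho-n\ln(1-\rho)$.

For a non-increasing sequence $\mathbf q=(q_1,\dots,q_R)$ of non-negative integers, with sum $|\mathbf q|$, let

$$\mathcal H_{\mathbf q}:=\{\Pi:\zeta_r\subseteq N_{\Pi,q_r}\text{ for all }r\}.$$

Pass to Poisson samples and apply Lemma 2 for $r=1,\dots,R$ in turn, each time conditioning on the later groups. This gives $\mathbb E\,\Phi(\mathcal H_{\mathbf q},\tau n/4)\le2e\,2^{|\mathbf q|}$. At most $2^u$ sequences have sum $u$, so

$$\sum_{\mathbf q}8^{-|\mathbf q|}\,\mathbb E\,\Phi(\mathcal H_{\mathbf q},\tau n/4)\le4e.\tag{3.2}$$

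Now fix $\zeta$ and $\Pi$, and write $\psi=\psi_\zeta(\Pi)$. The indices $t$ with $D_t>\rho_rt$ form an initial segment, of length $t_r$ say. Put $q_r:=D_{t_r+1}\le\rho_r(t_r+1)$. This sequence is non-increasing, and at most $t_r$ points of $\zeta$ lie outside $N_{\Pi,q_r}$. Moreover,

$$\sum_r\rho_rt_r=\sum_{t=1}^n\ \sum_{r:\rho_r<D_t/t}\rho_r\le2\psi.$$

Thus $|\mathbf q|\le2\psi+1/2$. Since $1-v\ge e^{-2v}$ on $[0,1/2]$, we also have $\mathbb P(\Pi\in\mathcal H_{\mathbf q}\mid\zeta)\ge e^{-4\psi}$. As $4+2\ln8<9$, it follows that for every $v$,

$$\omega_\zeta(v)\le\sqrt8\sum_{\mathbf q}8^{-|\mathbf q|}\,\mathbb P\big(\exists\,\Pi\in\mathcal H_{\mathbf q}:v\subseteq E_\Pi\mid\zeta\big).$$

By (3.2), the sum in the statement is at most $4e\sqrt8<32$. □

**Corollary 4.** *We have $\mathbb E\max_\Pi\exp\big(mP(E_\Pi)/4-9B_0\big)\le32$. Also, $B_0\le2k+B_k$ for every $k$.*

*Proof.* Take $\tau=1$ and $n=m$, so that $\psi_\xi=B_0$. For every $\Pi$, the mean of $\omega_\xi(v)$ over $v\sim P^s$ is at least $e^{-9B_0}P(E_\Pi)^s$. Sum over $s$ and apply Proposition 3. The second statement is immediate from (2.2). □

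## 4. Bounding the probability of the bad event

Fix positive integers $K,\lambda$ with $16\lambda\le K\le m$. Put $\eta:=\sqrt{K\lambda}$ and $C_0:=4\cdot10^5$. Let $\Omega=\Omega(K,\lambda)$ be the set of samples for which some $\Pi$ and some $k\le m$ satisfy

$$K\le k<2K,\qquad A_k\le\eta,\qquad B_k\le\lambda,\qquad mP(E_\Pi)>k+C_0\eta.\tag{4.1}$$

**Proposition 5.** $P^m(\Omega)\le e^{-\lambda}$.

Throughout this section suppose, for a contradiction, that $P^m(\Omega)>e^{-\lambda}$. For each $\xi\in\Omega$ choose $(\Pi,k)$ satisfying (4.1), in a way that does not depend on the order of the sample. Write $E:=E_\Pi$.

The symbols $\mathbb P$ and $\mathbb E$ now refer to the following experiment. Draw $\xi$ from $P^m$ conditioned on $\Omega$. Rank the indices $1,\dots,m$ by non-increasing level, breaking ties uniformly at random. Independently, draw $(z'_1,\dots,z'_m)\sim P^m$ and fair bits $c_1,\dots,c_m$. Permuting the indices preserves the joint law of the points, ranks and bits, and does not change $\Pi$, $k$ or the profile.

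By (4.1),

$$\Delta:=\mathbb E[mP(E)-k]>C_0\eta.\tag{4.2}$$

Corollary 4 and Jensen's inequality give $\mathbb E[mP(E)/4-9B_0]\le\lambda+\ln32$. Since $B_0\le4K+\lambda$,

$$\mathbb E[mP(E)]\le150K.\tag{4.3}$$

### 4.1. Scales

For $j\ge1$ let

$$\tau_j:=4^j\lambda/K,\qquad\alpha_j:=\sqrt{j\tau_j}.$$

Let $J\ge1$ be the largest index with $\alpha_J\le1/2$. Then $2\alpha_j\le\alpha_{j+1}\le3\alpha_j$, and so $\alpha_J\ge1/6$.

For $1\le j\le J$, let $i_j$ be the number of $i\in\{1,\dots,m-k\}$ with $D_{k+i}>\tau_ji$. These $i$ form an initial segment. Define

$$q_j:=D_{k+i_j+1},\qquad\epsilon_j:=\mathbb E\,i_j+K4^{-j},\qquad\epsilon_0:=50K.$$

Since $q_j\le\tau_j(i_j+1)$ and $K4^{-j}=\lambda/\tau_j\ge1$, we have

$$\mathbb E\,q_j\le\tau_j\epsilon_j,\qquad1\le\lambda\le\tau_j\epsilon_j.\tag{4.4}$$

**Lemma 6.** *The sequence $\epsilon_0,\dots,\epsilon_J$ is non-increasing, and*

$$\sum_{j=1}^J\alpha_j\epsilon_j\le5\eta,\qquad\sum_{j=1}^J\alpha_j\epsilon_{j-1}\le115\eta.$$

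*Proof.* Each $i\le\min\{i_j,k\}$ contributes at least $\sqrt{\tau_j}$ to $A_k$. Hence $\min\{i_j,k\}\le\eta/\sqrt{\tau_j}=K2^{-j}<k$, and so $i_j\le K2^{-j}$. The $i_j$ are non-increasing, which gives the first statement.

For $i\le i_1$, let $l$ be the largest index with $i\le i_l$. Then $l\le\log_2(k/i)\le2\ln(ek/i)$ and $\tau_l<D_{k+i}/i$. Therefore

$$\sum_{j\le l}\alpha_j\le2\alpha_l\le3\min\left\{1,\sqrt{D_{k+i}\ln(ek/i)/i}\right\}.$$

Summing over $i$ gives $\sum_j\alpha_ji_j\le3A_k\le3\eta$. Also $\sum_j\alpha_jK4^{-j}=\eta\sum_j\sqrt j\,2^{-j}\le2\eta$. This proves the first inequality. The second follows from $\alpha_1\epsilon_0=100\eta$ and $\alpha_{j+1}\le3\alpha_j$. □

### 4.2. Approximating the error set

We use the following theorem of Haussler, Littlestone and Warmuth [14]. If a subset of a binary cube has VC-dimension at most $q$, then the edges of the cube between its members can be oriented so that every out-degree is at most $q$.

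For each $q$ and each $T\subseteq Z$, consider the binary labelings of $T$ for which, for some $\Pi$, the points labeled $1$ lie in $E_\Pi$ and the points labeled $0$ lie in $N_{\Pi,q}$. By (3.1) they have VC-dimension at most $q$. Fix an orientation as above.

Given a multiset of binary-labeled points, the *$q$-predictor* labels $z$ as follows. If $z$ occurs in the multiset, it copies the label. Otherwise it looks at those of the above labelings that extend the given one to $z$. It follows the unique extension if there is one, follows the head of the edge if there are two, and returns $0$ if there is none. For a multiset labeled in the above way, at most $q$ members are mislabeled when predicted from the others, because each such member corresponds to an outgoing edge.

Call an index $t$ *low* if its rank is at most $k$, and *$j$-high* if its rank exceeds $k+i_j$. If $t$ is $j$-high then $z_t\in N_{\Pi,q_j}$. Put

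$$a_t:=\mathbb I\{z'_t\in E\},\qquad b_{t,j}:=c_t\,\mathbb I\{t\text{ is }j\text{-high}\}.$$

At stage $j$, index $t$ supplies the example $(z_t,0)$ if $b_{t,j}=1$. It supplies $(z'_t,1)$ if $b_{t,j}=0$ and $a_t=1$. Otherwise it supplies nothing.

Let $n:=\lfloor m/2\rfloor\ge m/3$. Since $\sum_{j\le J}\tau_j\le1/3$, we can fix disjoint blocks $I_1,\dots,I_J\subseteq\{1,\dots,n\}$ with $|I_j|=\lfloor\tau_jm\rfloor$. Let $G_j\subseteq Z$ be the set labeled $1$ by the $q_j$-predictor from the stage-$j$ examples of $I_j$, and let $G_0:=\emptyset$. We test these sets at the index $m$, by means of

$$\begin{aligned}\Delta_j&:=m\,\mathbb P(z'_m\in G_j)-m\,\mathbb P(z_m\in G_j),\\ M_j&:=m\,\mathbb P(z'_m\in G_j\triangle E)+m\,\mathbb P\big(\mathbb I\{z_m\in G_j\}\ne\mathbb I\{m\text{ is low}\}\big).\end{aligned}$$

The predictor controls only one side of each mismatch in $M_j$. The next lemma shows that the other side is small too, as long as $\Delta_j\le\Delta$.

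**Lemma 7.** *For $0\le j\le J$, we have $M_j\le6\epsilon_j+\Delta_j-\Delta$.*

*Proof.* Put

$$O_j:=m\,\mathbb P(z'_m\in E\setminus G_j)+m\,\mathbb P(z_m\in G_j,\ m\text{ is not low}).$$

Since $\Delta=m\,\mathbb P(z'_m\in E)-m\,\mathbb P(m\text{ is low})$, we have the identity $M_j=2O_j+\Delta_j-\Delta$. It suffices to show that $O_j\le3\epsilon_j$. For $j=0$ this is (4.3).

For $j\ge1$, apply the leave-one-out property to the examples of $I_j\cup\{m\}$. By symmetry and (4.4), index $m$ supplies an example mislabeled by $G_j$ with probability at most $\mathbb E\,q_j/(|I_j|+1)\le\epsilon_j/m$. Considering the two values of the independent bit $c_m$, we obtain

$$\tfrac12\mathbb P(z'_m\in E\setminus G_j)+\tfrac12\mathbb P(z_m\in G_j,\ m\text{ is }j\text{-high})\le\epsilon_j/m.$$

Finally, $m$ is neither low nor $j$-high with probability $\mathbb E\,i_j/m\le\epsilon_j/m$. □

### 4.3. The information in an approximation

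We write $\mathrm{KL}$ for relative entropy and use its standard properties [11]. Define

$$V:=(z_t)_{t>n},\qquad W_0:=(z_t,z'_t)_{t\le n},$$

$$U_j:=\big(q_j,(a_t,b_{t,j})_{t\in I_j}\big),\qquad W_j:=(W_{j-1},U_j).$$

The set $G_j$ is a function of $W_j$. Let

$$\kappa_j:=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V\mid W_j)\,\|\,P^{m-n}\big).$$

By the chain rule, $\kappa_0\le\ln(1/P^m(\Omega))\le\lambda$, and $\kappa_j-\kappa_{j-1}$ is the conditional mutual information $I(V;U_j\mid W_{j-1})$.

**Lemma 8.** *If $M_{j-1}\le6\epsilon_{j-1}$, then $\kappa_j-\kappa_{j-1}\le612\,\alpha_j^2\epsilon_{j-1}$.*

*Proof.* Write $G:=G_{j-1}$ and $\theta:=4^{-j}$. Given $W_{j-1}$, the bits $a_t$ in $U_j$ carry the same information as the two sets

$$S^-:=\{t\in I_j:z'_t\in G\setminus E\},\qquad S^+:=\{t\in I_j:z'_t\in E\setminus G\}.$$

So we regard $U_j$ as consisting of $q_j$, $S^-$, $S^+$ and the $b_{t,j}$.

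Let $\Xi$ comprise all the randomness of the experiment except the bits $c_t$ with $t\in I_j$. It determines $V$, $W_{j-1}$, $q_j$, $S^-$ and $S^+$. For any distribution $\pi$ that depends only on $W_{j-1}$,

$$I(V;U_j\mid W_{j-1})\le I(\Xi;U_j\mid W_{j-1})\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(U_j\mid\Xi)\,\|\,\pi\big).$$

We take $\pi$ to be a product of four distributions, so that the right side is a sum of four costs.

(a) Give the value $q$ of $q_j$ probability $2^{-q-1}$. By (4.4), the expected cost is at most $2\tau_j\epsilon_j$.

(b) For $S^-$, give each subset $S$ of $\{t\in I_j:z'_t\in G\}$ probability proportional to $\theta^{|S|}$. The cost is at most

$$|S^-|\ln(1/\theta)+\theta\,|\{t\in I_j:z'_t\in G\}|.$$

(c) For $S^+$, use the function $\omega_\zeta$ of Section 3, with $\zeta=(z_t)_{t\le n}$ and $\tau=12\lambda/K\le1$. Give $S\subseteq I_j$ probability

$$\theta^{|S|}\,\omega_\zeta\big((z'_t)_{t\in S}\big)/F,$$

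where $F$ is the normalizing sum. Since $\theta|I_j|\le\lambda m/K\le\tau n/4$, Proposition 3 shows that $F$ has mean at most $32$ when we do not condition on $\Omega$. Hence $\mathbb E\ln F\le\lambda+\ln32\le5\lambda$. Passing to a subsample cannot increase the $t$-th largest level, so $\psi_\zeta(\Pi)\le2k\tau+B_k\le49\lambda$. The points indexed by $S^+$ lie in $E_\Pi$, so their weight $\omega_\zeta$ is at least $e^{-441\lambda}$. The expected cost is therefore at most

$$\mathbb E|S^+|\ln(1/\theta)+446\lambda.$$

(d) Let the $b_{t,j}$ be independent under $\pi$, with mean $1/2$ if $z_t\notin G$ and $\theta/2$ if $z_t\in G$. Given $\Xi$, the true bits are independent, with mean $1/2$ at $j$-high indices and $0$ elsewhere. The cost of index $t$ is at most the entry in this table.

| | $t$ is $j$-high | $t$ is not $j$-high |
|---|---|---|
| $z_t\notin G$ | $0$ | $\ln2\le\ln(1/\theta)$ |
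| $z_t\in G$ | $\ln(1/\theta)$ | $\theta$ |

Exchanging $m$ with an index of $I_j$ does not change $G$. So each expected count above is at most $\tau_jm$ times the corresponding probability for the index $m$. The counts multiplying $\ln(1/\theta)$ thus have total expectation at most $\tau_j(M_{j-1}+\mathbb E\,i_j)$. By (4.3) and $k<2K$, those multiplying $\theta$ have total expectation at most $\tau_j(M_{j-1}+152K)$. Adding the costs,

$$\kappa_j-\kappa_{j-1}\le2\tau_j\epsilon_j+446\lambda+j\tau_j(M_{j-1}+\epsilon_j)\ln4+\theta\tau_j(M_{j-1}+152K).$$

The result follows from $M_{j-1}\le6\epsilon_{j-1}$ and $\theta\tau_jK=\lambda\le\tau_j\epsilon_j\le\tau_j\epsilon_{j-1}$. □

### 4.4. Relating successive approximations

*Proof of Proposition 5.* Fix $1\le j\le J$. Given $W_j$, the point $z'_m$ has law $P$, and all the points $z_t$ with $t>n$ have a common law $\tilde P$. Relative entropy with respect to a product measure is superadditive over the coordinates, so $m\,\mathbb E\,\mathrm{KL}(\tilde P\|P)\le2\kappa_j$.

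Let $\chi:=\mathbb I_{G_j}-\mathbb I_{G_{j-1}}$. Factorize $P-\tilde P$ as a difference of squares. Using $uv\le\alpha_ju^2/4+v^2/\alpha_j$ and $\sum_z\big(\sqrt{P(z)}-\sqrt{\tilde P(z)}\big)^2\le\mathrm{KL}(\tilde P\|P)$, we get

$$\sum_z\chi(z)\big(P(z)-\tilde P(z)\big)\le\frac{\alpha_j}2\sum_z|\chi(z)|\big(P(z)+\tilde P(z)\big)+\frac{\mathrm{KL}(\tilde P\|P)}{\alpha_j}.$$

Wherever $G_j$ and $G_{j-1}$ differ, one of them has a mismatch. Multiplying by $m$ and taking expectations therefore gives

$$\Delta_j-\Delta_{j-1}\le\frac{\alpha_j}2(M_j+M_{j-1})+\frac{2\kappa_j}{\alpha_j}.\tag{4.5}$$

Put $\beta_j:=\sum_{l=1}^j2^{l-j}\alpha_l\epsilon_{l-1}$. By Lemma 6, $\sum_j\beta_j\le230\eta$. We prove by induction that

$$\Delta_j\le1700\sum_{l=1}^j\beta_l\qquad(0\le j\le J).\tag{4.6}$$

This holds for $j=0$, since $\Delta_0=0$.

Suppose it holds for all $l<j$. For these $l$ we have $\Delta_l\le391000\,\eta<\Delta$, and so $M_l\le6\epsilon_l$ by Lemma 7. Lemma 8, together with $\kappa_0\le\alpha_1^2\epsilon_0$ and $\alpha_l\le2^{l-j}\alpha_j$, gives

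$$\kappa_j\le620\sum_{l=1}^j\alpha_l^2\epsilon_{l-1}\le620\,\alpha_j\beta_j.$$

Since $\Delta_{j-1}<\Delta$, Lemma 7 also gives $M_j\le6\epsilon_j+\Delta_j-\Delta_{j-1}$. Substituting in (4.5),

$$(1-\alpha_j/2)(\Delta_j-\Delta_{j-1})\le6\alpha_j\epsilon_{j-1}+1240\beta_j\le1246\beta_j.$$

As $\alpha_j\le1/2$, this proves (4.6).

Finally, $M_J\ge0$ and $\alpha_J\ge1/6$. So Lemmas 7 and 6 give

$$\Delta\le\Delta_J+6\epsilon_J\le391000\,\eta+180\,\eta<C_0\eta,$$

contradicting (4.2). □

## 5. Constructing spaces with large error

### 5.1. Graded families

Let $T$ be a finite set. A *graded family* is a finite set $\mathcal L$ of functions $\ell:T\to\{1,2,4,\dots\}\cup\{\infty\}$ with the following property. For every power of two $q$, there are a set $T^{(q)}\subseteq T$ and a partition of $T$ such that each set $\{\ell\le q\}\triangle T^{(q)}$ is a union of at most $2q$ parts. We call $\ell(v)$ the *grade* of $v$.

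The next lemma uses the familiar device of placing all nonzero distances in $[1/2,1]$; compare [7]. The work lies in controlling all the half-spaces of the resulting space.

**Lemma 9.** *There is an absolute constant $D_*\ge1$ such that, for every graded family, some finite metric space of diameter one containing $T$ has these properties:*

1. *each $\ell\in\mathcal L$ has a pair $\Pi$ with $f_\Pi=1/(2\ell)$ on $T$;*
2. *$\mathsf D(1/(2q))\le D_*q$ for every power of two $q$.*

*Proof.* Let $\mathcal X$ be the disjoint union of $T$, $\mathcal L$ and a point $o$. Put $s(x,x):=1$, put $s(v,\ell)=s(\ell,v):=1/(2\ell(v))$, and put $s:=0$ on all other pairs. Then $d:=1-s$ is a metric of diameter one, and $\Pi=(\ell,o)$ gives the first property.

Let $q=2^j$, and obtain $\tilde s$ from $s$ by replacing values below $1/(2q)$ by zero. The quantity $y(\tilde s(x,p^+)-\tilde s(x,p^-))$ is positive when $g_\Pi(x,y)\ge1/(2q)$, and is non-positive when $g_\Pi(x,y)\le0$. Suppose that $n=uq$ labeled points are $1/(2q)$-shattered, where $u\ge2$. Then $2^n\le N^2$, where $N$ is the number of restrictions of the functions $\tilde s(\cdot,p)$ to these points.

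The points themselves and $o$ give at most $n+1$ restrictions. For any other $p\in\mathcal L$, the restriction is determined by the traces of the sets $\{p\le2^l\}$ for $l\le j$. The number of possibilities is at most

$$\prod_{l=0}^j(en/2^{l+1})^{2^{l+1}}\le(eu)^{4q}.$$

For any other $p\in T$, the restriction is determined by the truth values of $\ell(p)\le2^l$, for $l\le j$ and for at most $n$ functions $\ell$. For each $l$, these depend only on whether $p\in T^{(2^l)}$ and on which, if any, of at most $2qn$ parts contains $p$. This gives at most $(6qn)^{j+1}\le(48u)^q$ possibilities.

Hence $N\le(Cu)^{4q}$. It follows that $2^u\le(Cu)^8$, which bounds $u$. □

We also need a standard reverse tail estimate. Put $c_0:=e^{-32}$.

**Lemma 10.** *Let $X$ have mean $\mu>0$ and be Poisson, or binomial with success probability at most $1/2$. For $0\le t\le\mu$,*

$$\mathbb P(X\le\mu-t)\ge c_0e^{-8t^2/\mu}.$$

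*If $X$ is Poisson and $\mu\ge1$, the same bound holds for $\mathbb P(X\ge\mu+t)$. In particular, for $a\ge0$ and $u>0$,*

$$\mu=a+(\sqrt{au}+u)/16\quad\Longrightarrow\quad\mathbb P(X\le a)\ge c_0e^{-u}.\tag{5.1}$$

*Proof.* We have $\mathbb P(X=0)\ge e^{-2\mu}$, which proves the first bound if $\mu\le16$ or $t\ge\mu/2$.

The usual entropy estimate for binomial coefficients [11], with the bound $\mathrm{KL}\le\chi^2$, gives

$$\mathbb P(X=s)\ge(8s)^{-1/2}e^{-2(s-\mu)^2/\mu}$$

for each possible value $s\ge1$. The Poisson case follows by taking limits. In the remaining cases, sum this over the at least $\sqrt\mu/2$ integers in $[\mu-t-\sqrt\mu,\mu-t]$, or in $[\mu+t,\mu+t+\sqrt\mu]$. Each term is at least $(24\mu)^{-1/2}e^{-4-4t^2/\mu}$.

For (5.1), take $t=\mu-a$ and note that $t^2\le u(a+u)/128$ and $\mu\ge(a+u)/16$. □

### 5.2. Three constructions

Fix $0\le k\le m/4$ and powers of two $Q_{k+1}\ge\dots\ge Q_m\ge1$. Let $A$ and $B$ be the sums (2.2) with $Q_t$ in place of $D_t$. Say that $\ell$ *fits* a sample from $T$ if, for every $k<t\le m$, fewer than $t$ sample points have grade greater than $Q_t$.

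Since $Q_t$ is non-increasing, the following two conditions together imply that $\ell$ fits.

- At most $k$ sample points have infinite grade.
- For each finite value $p>1$ of $\ell$, there is a $t$ with $Q_t\ge p$ such that at most $t$ sample points have grade $p$ or more.

The *mass* of a set will mean $m$ times its probability. The *excess* of $\ell$ is the mass of $\{\ell=\infty\}$ minus $k$.

**Proposition 11.** *Let $0<\delta\le c_0^2/e$ and $L:=B+\ln(e/\delta)$. There are a graded family and a distribution on its domain such that every member has excess at least*

$$c\min\{m,\ A+\sqrt{kL}+L\},$$

*and, with probability at least $\delta$, some member fits a sample of size $m$.*

*Proof.* We give three constructions and choose the one with the largest excess.

*First construction.* Let $u:=\min\{m,\ln(c_0/\delta)\}$. Take a single function on two points, of grades $1$ and $\infty$, and give the second point mass $k+(\sqrt{ku}+u)/16\le m/2$. By (5.1), the function fits with probability at least $\delta$. Its excess is at least $(\sqrt k+1)/16$. Since $\ln(c_0/\delta)\ge\frac12\ln(e/\delta)$, the excess is also at least

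$$c\min\big\{m,\ \sqrt{k\ln(e/\delta)}+\ln(e/\delta)\big\}.$$

In the other two constructions we use a Poisson sample of mean $m$, so that the counts at different points are independent. We show that some member fits with probability at least $0.8$. Fitting is preserved when sample points are deleted, and the Poisson sample has at least $m$ points with probability at least $1/2$. So a sample of size $m$ is then fitted with probability at least $0.6$. Below, $C_*$ is a sufficiently large absolute constant.

*Second construction.* Suppose that $A\ge C_*(\sqrt k+1)$. We obtain excess at least $cA$.

Fix an absolute $j_0$ with $\sum_{j\ge j_0}(e/4)^j\le c_0/40$. For those $j\ge j_0$ with $h_j:=k8^{-j}\ge1$, put

$$p_j:=Q_{k+\lceil3h_j\rceil},\qquad b_j:=\min\{h_j,\sqrt{jh_jp_j}\}.$$

Such $j$ exist, because $k\ge A\ge C_*$. Every term of $A$ with $i\ge3h_j$ is at most $b_j/h_j$. Use this with $j_0$ for $i\ge3h_{j_0}$, and with each larger $j$ for $3h_j\le i<24h_j$. We get

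$$A\le8^{j_0}\sum_jb_j+24.$$

Let $\mathcal J$ consist of the indices at which the non-decreasing sequence $p_j$ first takes each of its values. While $p_j$ stays constant, $b_{j+1}\le b_j/2$. Hence, for large $C_*$,

$$\Gamma:=\tfrac14\sum_{j\in\mathcal J}b_j\ge cA\ge10\sqrt k.$$

For $j\in\mathcal J$, put $p'_j:=\min\{p_j,\lfloor h_j\rfloor\}$. Take disjoint sets $T_j$ of $4^jp'_j$ points, each point having mass $\mu_j:=h_j/p'_j\ge1$. These sets have total mass at most $k$. Add a point to their union to form a set $V$ of mass

$$k+\sum_{j\in\mathcal J}h_j+\Gamma-5\sqrt k\ \in[k,2k].$$

One further point, of grade $1$, carries the remaining mass.

A member of the family is specified by choosing $p'_j$ points in each $T_j$. These have grade $p_j$, and the rest of $V$ has infinite grade. The $p_j$ with $j\in\mathcal J$ are distinct powers of two, so the family is graded, with singleton parts and $T^{(q)}=T\setminus V$. Every member has excess $\Gamma-5\sqrt k\ge\Gamma/2$.

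Call a point of $T_j$ *heavy* if it occurs at least $\mu_j+\min\{\mu_j,\sqrt{j\mu_j/8}\}$ times in the sample. By Lemma 10, the number of heavy points is binomial with mean at least $c_0(4/e)^jp'_j$. By Chebyshev's inequality, it is below $p'_j$ with probability at most $4(e/4)^j/c_0$, and these probabilities sum to at most $0.1$. Chebyshev's inequality also shows that the count in $V$ exceeds its mass by more than $5\sqrt k$ with probability at most $0.08$.

If none of these events occurs, choose heavy points in every $T_j$. Those chosen in $T_j$ hold at least $h_j+b_j/4$ sample points. So at most $k$ sample points have infinite grade. For $p_j>1$, the number with grade $p_j$ or more is at most

$$k+\sum_{l\in\mathcal J,\ l\ge j}(h_l+b_l/4)\le k+3h_j.$$

Thus this member fits.

*Third construction.* Let $k':=\min\{k,Q_{2k}\}$, with $k':=0$ if $k=0$. Suppose that $B\ge C_*(1+k')$. We obtain excess at least $c(\sqrt{kB}+B)$.

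Let $M:=\lceil16e/c_0\rceil$, let $H$ be a large absolute constant, and take $C_*\ge8HM$. Define

$$\lambda:=\frac B{8HM}\ge1,\qquad\nu_r:=M^r\Big(k+\frac{\sqrt{k\lambda}+\lambda}{16}\Big),\qquad t_r:=\lceil H\nu_{r+1}\rceil.$$

Let $R$ be the number of $r\ge0$ with $t_r\le m$, and put $p_r:=Q_{t_r}$ for $r<R$.

There are at most $2HM\max\{k,\lambda\}$ terms of $B$ with $t<t_0$. They total at most $2HM\lambda$ if $\lambda\ge k$, and at most $2HMk'$ otherwise. In both cases this is at most $B/4$. The terms with $t_r\le t<t_{r+1}$ total at most $Mp_r$. Hence $\sum_{r<R}p_r\ge\lambda$.

While this sum exceeds $2\lambda$, halve its last entry, or delete that entry and decrease $R$ if it equals $1$. No step removes more than half the sum. We end with non-increasing powers of two $p_r\le Q_{t_r}$ whose sum lies in $[\lambda,2\lambda]$. Put $p_R:=1$ and $s_r:=\sum_{l=r}^{R-1}p_l$.

Take a rooted tree of height $R$ in which each node at height $r+1$ has $Mp_r/p_{r+1}$ children. Each leaf is a point of mass $\nu_0/p_0$, so the leaves under a node at height $r$ have total mass $\nu_r/p_r$. As $\nu_R\le m$, one further point, of grade $1$, can carry the remaining mass.

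A member of the family is specified by selecting the root and then, successively, $p_r/p_{r+1}$ children of each selected node at height $r+1$. Let $V_r$ be the set of leaves under the $p_r$ selected nodes at height $r$; it has mass $\nu_r$. The grade is $\infty$ on $V_0$ and $p_r$ on $V_{r+1}\setminus V_r$. If $r$ is least with $p_r\le q$, then $\{\ell\le q\}=T\setminus V_r$, so the family is graded. Every member has excess $(\sqrt{k\lambda}+\lambda)/16$.

Call a leaf *good* if its count is at most $k/p_0$. Call a node at height $r+1$ good if at least $p_r/p_{r+1}$ of its children are good. We claim that a node at height $r$ is good with probability at least $c_0e^{-s_r/p_r}$, and that $c_0$ can be replaced by $0.9$ when $r\ge1$.

For leaves this follows from (5.1), with $a=k/p_0$ and $u=\lambda/p_0$. For the inductive step put $b:=p_r/p_{r+1}$ and $\theta:=e^{-s_{r+1}/p_r}$. The $Mb$ children are independently good, each with probability at least $(c_0/e)\theta$. Compare this with marking each child with probability $c_0/e$, and then keeping each mark with probability $\theta$. The expected number of marks is at least $16b$, so by Chebyshev's inequality there are at least $b$ marks with probability at least $0.9$. The first $b$ marks are all kept with probability $\theta^b=e^{-s_{r+1}/p_{r+1}}$. This proves the claim.

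The root is therefore good with probability at least $0.9$. In that case some member has at most $k$ sample points in $V_0$.

The family has at most $(eM)^{s_0}\le(eM)^{32\nu_0}$ members. A set of mass $\nu_r$ has count above $H\nu_r$ with probability at most $e^{-(H-2)\nu_r}$. Since $\nu_0\ge1/16$, we can choose the absolute constant $H$ so that, with probability at least $0.9$, every $V_{r+1}$ of every member has count at most $t_r$. If $p>1$ and $r$ is the largest index with $p_r=p$, then all points of grade $p$ or more lie in $V_{r+1}$, and $Q_{t_r}\ge p$. So some member fits with probability at least $0.8$.

*Combining the constructions.* If the hypothesis of the second construction fails, the first already gives excess $cA$. Next, $A\ge\sqrt{kk'}\ge k'$. So if the hypothesis of the third fails, then $\sqrt{kB}+B\le C(\sqrt k+1+A)$, and the first or second gives excess $c(\sqrt{kB}+B)$. The largest available excess therefore has the required size. □

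## 6. Main result

### 6.1. The main theorem

**Theorem 12.** *There are positive absolute constants $C,c,D_*,\delta_0$ for which the following hold.*

*(a) Let $\mathcal X$ be a distance space as in Section 2.1, let $P$ be a distribution on $\mathcal X\times\{-1,1\}$, and let $m\ge1$ and $0<\delta<1$. With probability at least $1-\delta$ over $\xi\sim P^m$, for every half-space $h_\Pi$ and every $0\le k\le m$,*

$$P\big(Yf_\Pi(X)\le0\big)\le\frac km+\frac Cm\Big(A_k+\sqrt{kL_k}+L_k\Big),\tag{6.1}$$

*where $D_1\ge\dots\ge D_m$ is the profile of $\Pi$ on $\xi$, and*

$$A_k=\sum_{i=1}^{\min\{k,m-k\}}\min\left\{1,\sqrt{\frac{D_{k+i}\ln(ek/i)}i}\right\},\qquad L_k:=\ln\frac e\delta+\sum_{t=2k+1}^m\min\left\{1,\frac{D_t}t\right\}.$$

*(b) Let $0\le k\le m/4$ and $0<\delta\le\delta_0$. Let $\bar D_{k+1}\ge\dots\ge\bar D_m\ge D_*$ be any integers, and define $\bar A_k$ and $\bar L_k$ from them by the same formulas. There are a finite metric space of diameter one and a distribution $P$ such that, with probability at least $\delta$, some half-space has $D_t\le\bar D_t$ for all $t>k$ and*

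$$P\big(h_\Pi(X)\ne Y\big)\ge\frac km+c\min\left\{1,\ \frac{\bar A_k+\sqrt{k\bar L_k}+\bar L_k}m\right\}.$$

*Proof.* (a) We make the reduction of Section 3.1. By Corollary 4 and Markov's inequality, with probability at least $1-\delta/2$, all $\Pi$ and $k$ satisfy

$$mP(E_\Pi)\le72k+36B_k+4\ln(64/\delta).\tag{6.2}$$

Let $\lambda_0:=\lceil2\ln(26/\delta)\rceil$. Apply Proposition 5 for every integer $\lambda\ge\lambda_0$ and every power of two $K$ with

$$\max\{16\lambda,\ me^{-\lambda}/4\}\le K\le m.$$

There are at most $5\lambda$ such $K$ for each $\lambda$. The union of the events $\Omega(K,\lambda)$ therefore has probability at most

$$\sum_{\lambda\ge\lambda_0}5\lambda e^{-\lambda}\le13e^{-\lambda_0/2}\le\delta/2.$$

Suppose that none of them occurs and that (6.2) holds.

For $k=0$, (6.2) gives (6.1). For $k\ge1$, let $K$ be the power of two with $K\le k<2K$, and put

$$\lambda:=\big\lceil\max\{\lambda_0,\ B_k,\ A_k^2/K\}\big\rceil.$$

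Then $\sqrt{K\lambda}\le A_k+C\sqrt{kL_k}$. Since every level is at least $1$, we have $B_k\ge\ln\frac{m+1}{2k+1}$, and so $K\ge me^{-\lambda}/4$.

If $K\ge16\lambda$, then $\xi\notin\Omega(K,\lambda)$ gives $mP(E_\Pi)\le k+C_0\sqrt{K\lambda}$. Otherwise $k<8\sqrt{K\lambda}$, and we use (6.2). In both cases (6.1) follows.

(b) Take $\delta_0=c_0^2/e$, and let $Q_t$ be the largest power of two not exceeding $\bar D_t/D_*$. Replacing $\bar D_t$ by $Q_t$ decreases each sum in (2.2) by a factor of at most $2D_*$. Apply Proposition 11 and Lemma 9, and give every point of $T$ the label $1$. The half-space of a fitting member has $D_t\le D_*Q_t\le\bar D_t$ for $t>k$. It has $f_\Pi=0$ at the points of infinite grade, so it misclassifies them. □

### 6.2. Discussion of the main theorem

**Remark 13.** The theorem contains the single-width bounds. Given $\gamma\ge0$, let $k$ be the number of sample points of width at most $\gamma$, and put $D:=\sup_{w>\gamma}\mathsf D(w)$. Then $D_t\le D$ for $t>k$, so

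$$A_k\le4\sqrt{kD},\qquad kB_k\le mD/2,\qquad B_k\le\sum_{t\le m}\sqrt{D/t}\le2\sqrt{mD}.$$

Hence, simultaneously for all $\gamma$ and $\Pi$,

$$P(E_\Pi)\le\frac km+C\sqrt{\frac{D+\ln(e/\delta)}m},\tag{6.3}$$

the inequality being trivial when $\ln(e/\delta)>m$. By Claim 1, $D\le\max\{1,2\,VC(\mathcal W_\gamma)\}$. Up to the constant, this is (2.1) without the factor $\ln(2em/\mathsf d(\gamma))$, the term $\ln((C_{\mathcal X}+1)/\gamma)$, or the finiteness of $\mathcal X$.

The rate in (6.3) is the kind obtained at a single scale in [3, 21]. Part (b), with a constant profile, shows that it cannot be improved in terms of $D$ alone when $k/m$ is a constant in $(0,1/4]$. The next example shows what the full profile adds.

**Example 14.** Suppose that all widths are at most $1$ and that $\mathsf D(\gamma)=O(\gamma^{-a})$. Suppose also that the fraction of sample points with width in $(0,\gamma]$ is $O(\gamma^b)$, where $a,b>0$. Put $\sigma:=a/b$ and fix $\delta$. Let $k$ be the number of sample points with non-positive width, and suppose that $k\ge m/10$.

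Then $D_{k+i}=O((m/i)^\sigma)$ and $L_k=O(1)$. Summing the terms of $A_k$ in (6.1) gives

$$P(E_\Pi)-\frac km\le\begin{cases}O(m^{-1/2})&\text{if }\sigma<1,\\ O(m^{-1/2}\ln^{3/2}m)&\text{if }\sigma=1,\\ O\big((\ln m/m)^{1/(1+\sigma)}\big)&\text{if }\sigma>1.\end{cases}$$

From the same hypotheses, (6.3) gives a bound of order $\gamma^b+\gamma^{-a/2}m^{-1/2}$. At the best width this has order $m^{-1/(2+\sigma)}$, which is larger by a power of $m$ for every $\sigma>0$. For instance, with $a=2$ and $b=1$ the rate improves from $m^{-1/4}$ to $(\ln m/m)^{1/3}$. □

The right side of (6.1) is non-decreasing in each $D_t$, so any upper bound on $\mathsf D$ may be substituted. In a finite space, Claim 1 allows one to use twice the binary logarithm of the pseudo-rank of [4] (or $1$, if that is larger). The bound can then be computed from the distances and the sample.

Our constants are large and have not been optimized, so the improvement over (2.1) is one of order. The optimality in part (b) is in the worst case over spaces with a given profile, and a particular space may admit a smaller bound.

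## 7. Conclusions

We have bounded the error of a half-space on a distance space in terms of the dimensions at all its sample widths. We have also shown that finite metric spaces attain the bound, up to an absolute constant, for every profile in the range of Theorem 12(b). Using one width, however well chosen, can lose a power of the sample size.

Two questions remain. One is whether $\mathsf D$ can be replaced by the corresponding dimension of the observed sample, with the same dependence on $\delta$. The other is how much more can be gained from the magnitudes of the negative widths, which the profile ignores.
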